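\documentclass[aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\kl}[2]{D_\mathrm{KL}\left(#1\mathrel\Vert#2\right)}
\newcommand{\prob}{\mathbb P}
\newcommand{\expect}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\loops}{loops}

\begin{document}

\title{Low local entropy and the causal arrow of time\\ in typical quantum cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Is a low-entropy beginning enough to give time a direction? Classically it is not: one must also postulate a probability distribution over initial microstates. We show that it is enough, over long but finite times, for typical quantum partitioned cellular automata with large cells. Fix a finite macroscopic transition matrix $p$, and let each macrostate of a subcell have dimension of order $N$. Take a unitary rule with one-step statistics $p$, scramble it at random within macrostates, and use this one rule at every point of spacetime. With probability at least $1-e^{-N}$, the following holds for \emph{every} initial state in which each subcell's R\'enyi-$\frac12$ entropy is at least $10\log(V\log N/\varepsilon)+O(1)$ bits below $\log N$. In any region of at most $V$ events that contains its own past, macroscopic histories decohere and follow the stochastic cellular automaton with matrix $p$, up to error $\varepsilon$. This includes their response to interventions. The initial state may be pure, entangled, and chosen with full knowledge of the rule. If $p$ satisfies detailed balance, the rule may be exactly symmetric under time reversal combined with parity. Conversely, for every rule whose $p$ is not deterministic, an entropy deficit of order $\log V$ is necessary.
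\end{abstract}

\maketitle

\section{Introduction}

Since the microscopic laws of physics are reversible, the direction of time is usually attributed to a \textbf{Past Hypothesis}: the Universe began with low entropy. This hypothesis has more to explain than the growth of entropy. Macroscopic events have well-defined probabilities. Read forward in time, these probabilities obey local rules that are the same everywhere. Records concern the past, while interventions affect the future.

Ebtekar \cite{ebtekar} gathered these features into one object, the \textbf{stochastic partitioned cellular automaton (SPCA)}. It is a causal model in the sense of Pearl \cite{pearl}, and it satisfies two generalizations of the second law of thermodynamics, the Resource and Memory Laws. He then obtained SPCAs as macroscopic views of reversible automata built from baker's maps.

That construction shows that a causal arrow \emph{can} emerge. It leaves open whether we should expect one. The microscopic law is designed for the purpose, with infinitely many random digits stored in every cell. The model is classical. Most importantly, low entropy is not its real assumption: the initial state must also be random in the right way. In this article, we remove all three features together. Our laws are quantum, finite-dimensional in each cell, and drawn at random. Of the initial state we assume only an entropy bound.

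\subsection{The Statistical Postulate}

The obstacle is Loschmidt's objection. Let a system gain entropy for a while, and reverse all its velocities well before it reaches equilibrium. The resulting state has low entropy, yet its entropy goes on to decrease. Thus, a low-entropy macrostate contains badly behaved microstates. To discount them, Albert \cite{albert} supplements the Past Hypothesis with a \textbf{Statistical Postulate}, by which the initial microstate is uniformly distributed. Ebtekar weakens uniformity to absolute continuity, but also finds that submaximal entropy alone does not suffice.

A deterministic classical theory needs some such postulate, because each microstate has only one history. Quantum theory differs in two ways. A single state vector already assigns probabilities to macroscopic outcomes. Moreover, the parts of a system have entropies even when the whole is pure, so a bound on local entropy is a property of the individual microstate. We may therefore ask whether such a bound excludes \emph{all} of the badly behaved states.

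\subsection{A Past Hypothesis Without Exceptions}
\label{sec:informal}

In a partitioned automaton, each cell consists of $k\ge2$ subcells. At each time step, the subcells move to neighboring cells, and then one unitary rule $U$ is applied within every cell. We split each subcell's Hilbert space into macrostates of comparable dimension, each at least $N$.

Starting from any rule, we scramble the microstates within each macrostate of the cell, before and after it acts. This preserves the rule's one-step transition matrix $p$, including any macroscopic conservation laws. Every finite SPCA with rational probabilities and a positive rational product stationary measure arises in this way. The scrambling is drawn \emph{once}, so the resulting law is deterministic and homogeneous in space and time.

Say that a state has \textbf{deficit} $\Delta$ if every subcell has R\'enyi-$\frac12$ entropy at most $\log N-\Delta$. Our main result, \Cref{thm:main}, has the following consequence.

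\begin{quote}
Outside a set of laws of probability $e^{-N}$, every initial state with deficit
\[\Delta=10\log\frac{V\log N}{\varepsilon}+O(1)\]
reproduces the SPCA with matrix $p$, up to error $\varepsilon$, in every region of at most $V$ events that contains its own past. The constant depends only on the macroscopic model.
\end{quote}

The error is the total variation distance between joint distributions over the whole region. It is small whichever macroscopic variables are measured, and under interventions. The interference between different histories is also small. At negative times, the same holds with the dual matrix, so the causal arrow points away from the initial condition on both sides.

The order of the quantifiers is essential. The law comes first, and an adversary who knows it completely then picks the state. The adversary may entangle all the subcells, and may use nearly all of each subcell's entropy capacity. Even so, no conspiracy against the arrow of time can be arranged. \Cref{thm:converse} shows that the logarithmic dependence on $V$ is optimal. Up to a $\log\log N$ term in the deficit, $\Delta$ missing bits per subcell secure the causal arrow over a spacetime volume $2^{\Theta(\Delta)}$.

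These results have limits. They concern typical members of an ensemble in which cells scramble internally within one step, and say nothing about any particular Hamiltonian. The cells must be large, and $V$ is at most a power of $N$. The partition into subcells and macrostates is part of the model.

\subsection{Article Outline}

\Cref{sec:related} discusses earlier work, and \Cref{sec:prelim} collects two tools from random matrix theory. \Cref{sec:model} defines the automata and their macroscopic histories. \Cref{sec:past} proves the main theorem in two stages, followed by its converse. \Cref{sec:applications} draws consequences for causality, thermodynamics and Loschmidt's paradox, and \Cref{sec:conclusions} lists open problems. The underlying moment estimate is proved in \Cref{sec:appendix}.

\section{Related Works}
\label{sec:related}

\subsection{Literature on the Past Hypothesis}

The SPCA, and the program of deriving it from reversible dynamics, come from Ebtekar \cite{ebtekar}; see also Ebtekar and Hutter \cite{ebtekarhutter}. The former lists quantum information and more general microscopic dynamics among its open directions.

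Several authors have sought to dispense with the Statistical Postulate; Chua, Guo and Luo \cite{chua} review the quantum proposals. Albert \cite{albert} suggests spontaneous collapse, which gives up reversibility. Chen \cite{chen} takes the initial state to be one particular density matrix. Wallace \cite{wallace} conjectures that every sufficiently simple initial state obeys the forward macroscopic dynamics. Janzing, Chaves and Sch\"olkopf \cite{janzing} assume that the initial state is algorithmically independent of the law. Our initial states need be neither simple nor independent of the law.

The closest proposal to ours is the \emph{Entanglement Past Hypothesis} of Al-Khalili and Chen \cite{alkhalili}, who attribute the arrow of decoherence to low initial entanglement. Their discussion is conceptual. Within our model, \Cref{thm:main} proves that a hypothesis of this kind is sufficient, and quantifies how low the entanglement must be.

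\subsection{Literature on Typical Quantum Dynamics}

Statements of the form ``for most laws and all states'' go back to von Neumann \cite{vonneumann}, and were developed by Goldstein and coauthors \cite{glmtz,ght}. Those theorems concern equilibrium at most individual times, under laws with no spatial structure. A causal model requires joint distributions at many times, out of equilibrium.

Van Kampen \cite{vankampen} argued that slow, coarse observables follow a Markov process, by assuming repeatedly that the microstate is random. Strasberg, Winter, Gemmer and Wang \cite{swgw} support this by showing that one-step probabilities are nearly the same for most microstates. The difficulty in iterating such a result is that the evolved state depends on the law. Figueroa-Romero, Modi and Pollock \cite{fmp} prove that a small subsystem is nearly Markovian under globally Haar-random evolution.

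We describe classical behavior through decoherent histories \cite{griffiths,gellmann}. Strasberg, Reinhard and Schindler \cite{srs} observe such decoherence numerically for up to five times, and conjecture that interference is exponentially small in the particle number. Gu \cite{gu} proves a decoherence bound for independently sampled waiting times. It is effective for highly mixed initial states, and grows with the number of histories. Pilatowsky-Cameo, Cotler, Ranard and Riedel \cite{pcrr} study branching in a model with all-to-all couplings, and name geometrically local systems as the next step. Our models differ from theirs. In ours, the law is local and homogeneous, the error is polynomial in the length of the history, and the bound is uniform over all states of low local entropy.

Our techniques have standard ancestors. Expansions in permutations at large local dimension were used for Floquet circuits by Chan, De Luca and Chalker \cite{cdc}, and for networks built from one repeated tensor by Hastings \cite{hastings}. Combining concentration with a net of subspaces follows Hayden, Leung and Winter \cite{hlw}. The new ingredient is \Cref{lem:moment}, a bound on high moments of an arbitrary circuit, relative to the classical probabilities of its histories.

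\section{Technical Preliminaries}
\label{sec:prelim}

\subsection{Notational Conventions}

Logarithms are in base $2$, except for $\ln$. We write $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_2$ for the operator, trace and Hilbert--Schmidt norms. For probability vectors, $\norm{P-Q}_\mathrm{TV}:=\frac12\sum_y|P(y)-Q(y)|$. The symbols $\prob$ and $\expect$ refer to the random choice of unitaries. A \textbf{state} is a density matrix, and its \textbf{R\'enyi-$\frac12$ entropy} is
\[H_{1/2}(\rho):=2\log\Tr\sqrt\rho\ \le\ \log\operatorname{rank}\rho.\]

For a permutation $\sigma$ of $u$ objects, $|\sigma|$ denotes $u$ minus its number of cycles. This is the least number of transpositions whose product is $\sigma$, so $|\sigma\sigma'|\le|\sigma|+|\sigma'|$. For $x\ge0$, we use the standard identity
\begin{equation}
\label{eq:stirling}
\sum_\sigma x^{|\sigma|}=\prod_{i=1}^{u-1}(1+ix)\le e^{xu^2/2}.
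\end{equation}

\subsection{Haar-Random Unitaries}

Let $Y$ be a Haar-random $d\times d$ unitary, and let $u\le d$. The Weingarten formula \cite{collins} states that
\begin{equation}
\label{eq:weingarten}
\expect\prod_{i=1}^uY_{x_iz_i}\overline{Y_{x'_iz'_i}}
=\sum_{\sigma,\sigma'}\Wg_d(\sigma^{-1}\sigma')\prod_{i=1}^u\delta_{x_i,x'_{\sigma(i)}}\delta_{z_i,z'_{\sigma'(i)}}.
\end{equation}
Here, $\sigma,\sigma'$ range over permutations of $u$ objects, and $\Wg_d$ is the convolution inverse of $\sigma\mapsto d^{u-|\sigma|}$. Products with unequal numbers of plain and conjugated entries have expectation zero. A crude bound on $\Wg_d$ will suffice.

\begin{lemma}
\label{lem:wg}
If $u\le M$ and $M^2\le d$, then
\[|\Wg_d(\sigma)|\le\left(1-\frac{2u}{3M}\right)^{-1}d^{-u}\left(\frac{M^2}d\right)^{|\sigma|}.\]
\end{lemma}

\begin{proof}
Since $d/M^2\ge1$, the norm $\norm\phi_*:=\sum_\sigma|\phi(\sigma)|(d/M^2)^{|\sigma|}$ is submultiplicative under convolution. Let $\phi(\sigma):=d^{-|\sigma|}$ for $\sigma\ne\mathrm{id}$, and $\phi(\mathrm{id}):=0$. By \Cref{eq:stirling}, and because $e^{x/2}-1\le\frac23x$ on $[0,1]$,
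\[\norm\phi_*\le e^{u^2/2M^2}-1\le\frac{2u}{3M}.\]
The Neumann series for $d^u\Wg_d=(\delta_\mathrm{id}+\phi)^{-1}$ gives $\norm{d^u\Wg_d}_*\le(1-\frac{2u}{3M})^{-1}$.
\end{proof}

We also use concentration of measure, in the form given by Meckes \cite[Thm 5.17]{meckes}.

\begin{lemma}
\label{lem:concentration}
Let $F$ be a real function of finitely many independent Haar unitaries, each of dimension at least $d$. Suppose $F$ is $L$-Lipschitz for the $\ell^2$-sum of their Hilbert--Schmidt distances. Then, for $\delta>0$,
\[\prob(F\ge\expect F+\delta)\le\exp\left(-\frac{(d-2)\delta^2}{24L^2}\right).\]
\end{lemma}

\section{Quantum Partitioned Cellular Automata}
\label{sec:model}

\subsection{Cells and Rules}

Fix a set $\mathcal T$ of $k\ge2$ \textbf{tracks}. A \textbf{subcell} on track $\tau$ has the Hilbert space $\mathcal H_\tau=\bigoplus_{a\in\mathcal S_\tau}\mathcal H_a$, where $\mathcal S_\tau$ is a finite set of \textbf{macrostates}. Write $d_a:=\dim\mathcal H_a$. Throughout, $N\ge2$ and $q\ge1$ are numbers such that
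\begin{equation}
\label{eq:dims}
d_a\ge N\quad\text{and}\quad\dim\mathcal H_\tau\le qN\qquad\forall\tau\in\mathcal T,\ a\in\mathcal S_\tau.
\end{equation}
In particular, $|\mathcal S_\tau|\le q$.

A \textbf{cell} has the Hilbert space $\mathcal H:=\bigotimes_\tau\mathcal H_\tau$. Its macrostates $s\in\mathcal S:=\prod_\tau\mathcal S_\tau$ correspond to subspaces $\mathcal H_s$ of dimension $d_s=\prod_\tau d_{s_\tau}\ge N^k$. The projector onto a macrostate or subspace is written $\Pi$, with the appropriate subscript. We fix an orthonormal basis of each $\mathcal H_a$, and take transposes and complex conjugates in the product basis.

A \textbf{rule} is a unitary $U$ on $\mathcal H$. Its \textbf{blocks} are $U_{s's}:=\Pi_{s'}U\Pi_s$, and its \textbf{transition matrix} is
\[p(s,s'):=\frac{\norm{U_{s's}}_2^2}{d_s}.\]
This is the probability of reaching $s'$ in one step from the maximally mixed state on $\mathcal H_s$. The matrix $p$ is stochastic, with the product stationary measure $\pi(s):=d_s$. The transition matrix of $U^\dagger$ is the dual, $p_\mathrm{dual}(s,s')=p(s',s)\,\pi(s')/\pi(s)$.

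\begin{definition}
\label{def:ensemble}
Let $U_0$ be a rule whose nonzero blocks satisfy
\begin{equation}
\label{eq:blocks}
\norm{(U_0)_{s's}}_2^2\ge N^k/q.
\end{equation}
Let $Y=\bigoplus_sY_s$, where the $Y_s$ are independent Haar unitaries on the spaces $\mathcal H_s$. A \textbf{random rule} is
\[U:=YU_0Z.\]
In the \textbf{general ensemble}, $Z$ is an independent copy of $Y$. In the \textbf{symmetric ensemble}, we require $U_0^\top=U_0$ and set $Z:=Y^\top$.
\end{definition}

\Cref{eq:blocks} holds whenever the nonzero entries of the transition matrix are at least $1/q$. Every realization of $U$ has the same transition matrix $p$ as $U_0$. Also, $U^\dagger$ is a random rule of the same kind, built from $U_0^\dagger$. All our results apply to both ensembles.

To realize a given macroscopic model, let $p$ be a rational stochastic matrix on $\mathcal S$ with a stationary measure $\prod_\tau\pi_\tau$, scaled so that each $\pi_\tau$ takes positive integer values. Set $d_a:=M\pi_\tau(a)$, where $M$ is a multiple of the denominators in $p$. The integers $d_sp(s,s')$ then have row sums $d_s$ and column sums $d_{s'}$. Hence, some permutation matrix $U_0$ sends exactly that many basis vectors from $\mathcal H_s$ to $\mathcal H_{s'}$. Under detailed balance these integers are symmetric, so the permutation can be an involution, making $U_0$ symmetric. As $M$ grows, $N$ grows in proportion while $q$ stays fixed.

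\subsection{Circuits and Histories}

The geometry of space plays no role in our proofs, so we work with arbitrary circuits.

\begin{definition}
A \textbf{circuit} consists of \textbf{gates} $1,\ldots,V$ and, for each track, a partition of the gates into nonempty sets called \textbf{lines}. A line on track $\tau$ represents one subcell $\mathcal H_\tau$, which visits its gates in increasing order. Each gate applies the same rule $U$ to the $k$ subcells that visit it.

The gates cut each line into \textbf{wires}: one input wire, some internal wires, and one output wire. An \textbf{experiment} is a circuit together with a set $O$ of wires to be observed.
\end{definition}

A circuit has $\ell\le kV$ lines and at most $2kV$ wires. It acts on the tensor product of the lines' Hilbert spaces. A state $\rho$ on this space is an \textbf{input state}.

A \textbf{history} $c$ assigns a macrostate to every wire. Let $c_\mathrm{in}$ and $c_O$ be its restrictions to the input wires and to $O$. If $c$ enters gate $i$ in the cell macrostate $s_i$ and leaves it in $s_i'$, define
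\[W(c):=\prod_{i=1}^Vp(s_i,s_i'),\qquad K_c:=U_{s_V's_V}\cdots U_{s_1's_1},\]
where each block acts on the subcells visiting its gate. Note that $K_c=K_c\Pi_{c_\mathrm{in}}$, and that $W(c)=0$ implies $K_c=0$.

An \textbf{outcome} $y$ assigns a macrostate to each wire of $O$. The classical causal model samples the input macrostates by Born's rule, and then applies $p$ independently at each gate. It predicts
\[P_\rho(y):=\sum_b\Tr(\rho\Pi_b)\,P(y\mid b),\qquad\text{where }P(y\mid b):=\sum_{c:\;c_\mathrm{in}=b,\;c_O=y}W(c).\]

Quantum theory instead sums amplitudes. The operator $K_y:=\sum_{c:\,c_O=y}K_c$ is the unitary circuit with projectors inserted on the wires of $O$, and nowhere else. The \textbf{decoherence matrix} and the Born probabilities are
\[\mathcal D_\rho(y,y'):=\Tr(K_y\rho K_{y'}^\dagger),\qquad Q_\rho(y):=\mathcal D_\rho(y,y).\]

\begin{definition}
The \textbf{error} of an experiment is
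\[\err(U,\rho):=\max\left\{\norm{Q_\rho-P_\rho}_\mathrm{TV},\ \Big(\sum_{y\ne y'}|\mathcal D_\rho(y,y')|^2\Big)^{1/2}\right\}.\]
\end{definition}

If the first term is small for every $O$, then observing some wires hardly disturbs the statistics of the others, and all of them agree with one Markovian causal model. The second term measures interference between branches. It is the root mean square of the normalized overlap $|\mathcal D_\rho(y,y')|/\sqrt{Q_\rho(y)Q_\rho(y')}$, when $y,y'$ are drawn independently from $Q_\rho$ and equal draws count as zero.

\begin{lemma}
\label{lem:lipschitz}
The error is at most $1$. If the circuit has at most $V$ gates, and $U,U'$ have the same transition matrix, then
\[|\err(U,\rho)-\err(U',\rho')|\le2V\norm{U-U'}+\norm{\rho-\rho'}_1.\]
\end{lemma}

\begin{proof}
The map $J_U:\psi\mapsto\sum_yK_y\psi\otimes|y\rangle$ is composed of at most $V$ applications of $U$, and of fixed isometries that copy a wire's macrostate into a register. Hence, it is an isometry, and $\norm{J_U-J_{U'}}\le V\norm{U-U'}$.

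The matrix $\mathcal D_\rho$ is the register's reduced state in $J_U\rho J_U^\dagger$. Thus, $\norm{\mathcal D_\rho}_2\le1$, which gives the first claim. On replacing $(U,\rho)$ by $(U',\rho')$, this matrix moves by at most $x:=2V\norm{U-U'}+\norm{\rho-\rho'}_1$ in trace norm. So the interference term changes by at most $x$, while $Q_\rho$ and $P_\rho$ each move by at most $x/2$ in total variation.
\end{proof}

\subsection{Automata}
\label{sec:automata}

Following Ebtekar \cite{ebtekar}, let $\mathcal X$ be a set of cells, possibly infinite, and let each track $\tau$ be a bijection of $\mathcal X$. In each time step, the content of every subcell $(x,\tau)$ first moves to $(\tau(x),\tau)$, and then every cell evolves. If cells evolve independently by the matrix $p$, the result is an SPCA. If they evolve by the rule $U$, it is a \textbf{quantum partitioned cellular automaton} \cite{watrous}. An initial state of the latter is a consistent family of states on the finite sets of subcells. We compare it with the SPCA whose initial condition is the Born distribution of the initial macrostates.

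Call the evolution of cell $x$ in step $t\ge1$ the \textbf{event} $(t,x)$. A \textbf{window} is a finite set of events containing its own past: along with $(t,x)$, where $t>1$, it contains every $(t-1,\tau^{-1}(x))$. A window is a circuit whose lines follow $(t,x)\mapsto(t+1,\tau(x))$, and whose input wires are distinct initial subcells. Events outside the window never precede events inside it. They can therefore be postponed until after all observations, where they cancel out of $\mathcal D_\rho$. Windows at negative times are defined in the same way, using $U^\dagger$ and the inverse tracks.

The symmetric ensemble models an exact time-reversal symmetry. Let $\mathcal X=\mathbb Z^d$, with tracks that are translations. Complex conjugation, combined with the reflection $x\mapsto-x$, inverts the translation step. When $U^\top=U$, it also inverts the cellwise step, because $\overline U=U^{-1}$. This is the analogue of CPT symmetry in our setting.

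\section{The Past Hypothesis}
\label{sec:past}

\subsection{Narrow Subspaces}

In the first stage, we confine each input subcell to a small subspace that is fixed before the rule is drawn. The subcells may still be entangled with one another in any way.

\begin{definition}
A \textbf{narrow subspace} of \textbf{width} $r\ge1$ is a tensor product $\mathcal E=\bigotimes_\lambda\mathcal E_\lambda$ over the lines $\lambda$ of a circuit, where $\mathcal E_\lambda=\bigoplus_a\mathcal E_{\lambda,a}$, with $\mathcal E_{\lambda,a}\subset\mathcal H_a$ and $\dim\mathcal E_{\lambda,a}\le r$.
\end{definition}

The dimension of $\mathcal E$ can be exponential in $V$, whereas the rule has at most $(qN)^{2k}$ real parameters. A union bound over the states of $\mathcal E$ is therefore too costly. Instead, we bound operator norms through moments of high order.

For a complex function $f$ of histories, let $K_f:=\sum_cf(c)K_c$. Call $f$ \textbf{normalized} if
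\[\sum_{c:\;c_\mathrm{in}=b}|f(c)|^2\,W(c)\le1\qquad\text{for every }b.\]

\begin{lemma}
\label{lem:moment}
Let $U$ be a random rule. Fix a circuit with $V$ gates and $\ell$ lines, a narrow subspace $\mathcal E$ of width $r$, and normalized functions $f_1,g_1,\ldots,f_m,g_m$. Let $j$ be the number of indices $i$ for which $f_i$ and $g_i$ have disjoint supports. If $q^2r\le N$ and
\[\gamma:=4m^2V^2\sqrt{qr/N}\le1,\]
then
\[\left|\expect\Tr\prod_{i=1}^m\left(\Pi_{\mathcal E}K_{g_i}^\dagger K_{f_i}\right)\right|\le14\,(qr)^\ell\,\gamma^j.\]
\end{lemma}

The proof is in \Cref{sec:appendix}. The dimension factor $(qr)^\ell$ appears only once, however large $m$ is, so taking an $m$'th root makes it harmless.

\begin{theorem}
\label{thm:narrow}
Let $U$ be a random rule and $0<\delta<1$. Fix a circuit with at most $V$ gates, and a narrow subspace $\mathcal E$ of width
\[r\le N\left(\frac{\delta}{4qkV\log N}\right)^8.\]
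With probability at least $1-1/N$, the following holds. For every set $O$ of wires, every state $\rho$ supported on $\mathcal E$, every outcome $y$, and every outcome $y'\ne y$,
\begin{equation}
\label{eq:relative}
Q_\rho(y)\le(1+\delta)P_\rho(y),\qquad|\mathcal D_\rho(y,y')|\le\delta\sqrt{P_\rho(y)P_\rho(y')}.
\end{equation}
In particular, $\err(U,\rho)\le\delta$.
\end{theorem}

\begin{proof}
For each $O$ and $y$, let $f_y(c):=P(y\mid c_\mathrm{in})^{-1/2}$ if $c_O=y$ and $P(y\mid c_\mathrm{in})>0$, and let $f_y(c):=0$ otherwise. These functions are normalized. For fixed $O$, their supports are disjoint. Write $X_y:=K_{f_y}\Pi_{\mathcal E}$.

Take the even integer
\[m:=2\left\lceil\frac{2kV\log N}\delta\right\rceil\le\frac{5kV\log N}\delta.\]
The bound on $r$ gives $2q^2r\le N$, $N\ge14$, and
\[\gamma\le\frac{100k^2V^4\log^2N}{\delta^2}\cdot\sqrt q\left(\frac\delta{4qkV\log N}\right)^4\le\frac\delta2.\]
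For any matrix $X$, we have $\norm X^{2m}\le\Tr(X^\dagger X)^m$ and $\norm X^m\le\Tr(X^\dagger X)^{m/2}$. Apply Markov's inequality and \Cref{lem:moment}, with $j\ge0$ in the first case and $j=m$ in the second. Since $(qr)^\ell\le N^{kV}$,
\begin{align*}
\prob\left(\norm{X_y}^2>1+\delta\right)&\le14N^{kV}(1+\delta)^{-m},\\
\prob\left(\norm{X_{y'}^\dagger X_y}>\delta\right)&\le14N^{kV}2^{-m}\qquad(y'\ne y).
\end{align*}
Because $2\ge1+\delta\ge2^\delta$ and $\delta m\ge4kV\log N$, both bounds are at most $N^{1-3kV}$. There are at most $(1+q^2)^{2kV}\le N^{2kV}$ triples $(O,y,y')$, including those with $y=y'$. So with probability at least $1-N^{1-kV}\ge1-1/N$, none of these events occurs.

Assume this, and let $M_y:=\sum_b\sqrt{P(y\mid b)}\,\Pi_b$. Then $K_y=K_{f_y}M_y$, and $M_y$ commutes with $\Pi_{\mathcal E}$. For $\rho$ supported on $\mathcal E$, it follows that
\[K_y\sqrt\rho=X_yM_y\sqrt\rho,\qquad\norm{M_y\sqrt\rho}_2^2=P_\rho(y).\]
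Now, $\mathcal D_\rho(y,y')$ is the Hilbert--Schmidt inner product of $K_{y'}\sqrt\rho$ with $K_y\sqrt\rho$. Therefore,
\[|\mathcal D_\rho(y,y')|\le\norm{X_{y'}^\dagger X_y}\sqrt{P_\rho(y)P_\rho(y')},\]
which yields both parts of \Cref{eq:relative}. Finally, $\norm{Q_\rho-P_\rho}_\mathrm{TV}=\sum_y\max\{Q_\rho(y)-P_\rho(y),0\}\le\delta$, and $\sum_{y\ne y'}|\mathcal D_\rho(y,y')|^2\le\delta^2$.
\end{proof}

The bounds in \Cref{eq:relative} are relative. Even an extremely unlikely history, such as a large drop in entropy, cannot be made appreciably more likely than its classical value by any state in $\mathcal E$.

\subsection{Low Entropy Suffices}

In the second stage, we let the subspace depend on the rule. This is where we gain from having several subcells per cell. A subspace $\mathcal E_\lambda$ is described by roughly $Nr$ parameters, while the rule concentrates at the rate $N^k\ge N^2$.

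\begin{definition}
A state of a collection of subcells has \textbf{deficit} $\Delta$ if the reduced state $\rho_\lambda$ of every single subcell satisfies
\[H_{1/2}(\rho_\lambda)\le\log N-\Delta.\]
\end{definition}

For a pure state, this bounds the entanglement between each subcell and the rest of the Universe. Every pure product state has deficit $\log N$.

\begin{theorem}[Past Hypothesis without exceptions]
\label{thm:main}
Let $U$ be a random rule as in \Cref{def:ensemble}. Fix $V\in\mathbb N$ and $0<\varepsilon<1$, and set
\[\Lambda:=\frac{100\,qkV\log N}\varepsilon,\qquad\Delta:=10\log\Lambda.\]
With probability at least $1-e^{-N}$, every experiment with at most $V$ gates, and every input state $\rho$ with deficit $\Delta$, satisfy
\[\err(U,\rho)\le\varepsilon\qquad\text{and}\qquad\err(U^\dagger,\rho)\le\varepsilon.\]
\end{theorem}

\begin{proof}
We may assume $N\ge\Lambda^{10}$, since otherwise no state has deficit $\Delta$. Let $\delta:=\varepsilon/5$ and $r:=\lfloor N/\Lambda^8\rfloor\ge1$. These satisfy the hypothesis of \Cref{thm:narrow}, and $1/N\le\delta$.

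First, fix an experiment with at most $V$ gates and a narrow subspace $\mathcal E$ of width $r$. Let $F(U)$ be the supremum of $\err(U,\rho)$ over states supported on $\mathcal E$. Since $F\le1$, \Cref{thm:narrow} gives $\expect F\le\delta+1/N\le2\delta$. In either ensemble, $\norm{U-U'}\le\norm{Y-Y'}_2+\norm{Z-Z'}_2$. By \Cref{lem:lipschitz}, $F$ is thus a $4V$-Lipschitz function of the independent Haar blocks. Their dimensions are at least $N^2$, so \Cref{lem:concentration} yields
\begin{equation}
\label{eq:tail}
\prob(F>3\delta)\le\exp\left(-\frac{(N^2-2)\,\delta^2}{384V^2}\right)\le\exp\left(-\frac{N^2\varepsilon^2}{10^4V^2}\right)\le\exp\left(-\frac{4N^2}{\Lambda^2}\right).
\end{equation}

Next, we choose a finite family of narrow subspaces. By the usual volume argument, the unit sphere of each $\mathcal H_\tau$ has a $\frac1\Lambda$-net with at most $(3\Lambda)^{2qN}$ points. For each line $\lambda$, pick net points $v_1,\ldots,v_r$, and let $\mathcal E_{\lambda,a}$ be the span of $\Pi_av_1,\ldots,\Pi_av_r$. Then $\mathcal E_\lambda$ contains every $v_i$. This gives at most $(3\Lambda)^{2qNrkV}$ subspaces per circuit.

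There are at most $V\cdot V^{kV}$ circuits with at most $V$ gates, hence at most $(2V)^{2kV}$ experiments. The natural logarithm of the number of pairs of an experiment and a subspace is at most
\[2kV\ln(2V)+2qkVNr\ln(3\Lambda)\le\Lambda^2Nr\le N^2/\Lambda^2.\]
By \Cref{eq:tail}, all of these pairs have $F\le3\delta$, except with probability $\exp(-3N^2/\Lambda^2)\le e^{-3N}$. The same is true for $U^\dagger$, and $2e^{-3N}\le e^{-N}$. From now on, fix a rule outside both exceptional sets.

Finally, take any experiment with at most $V$ gates, and any $\rho$ with deficit $\Delta$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of a reduced state $\rho_\lambda$. Then,
\[\sum_{i>r}\mu_i\le\sqrt{\mu_{r+1}}\sum_i\sqrt{\mu_i}\le\frac{\left(\sum_i\sqrt{\mu_i}\right)^2}{r+1}\le\frac{N\Lambda^{-10}}{N\Lambda^{-8}}=\Lambda^{-2}.\]
Build $\mathcal E_\lambda$ from net points within $\frac1\Lambda$ of the first $r$ eigenvectors. The weight of $\rho_\lambda$ outside $\mathcal E_\lambda$ is then at most $2\Lambda^{-2}$. Summing over lines,
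\[1-\Tr(\rho\Pi_{\mathcal E})\le2kV\Lambda^{-2}\le\delta^2.\]
Let $\rho':=\Pi_{\mathcal E}\rho\Pi_{\mathcal E}/\Tr(\rho\Pi_{\mathcal E})$. A purification of $\rho$ and its normalized projection have squared overlap at least $1-\delta^2$, so $\norm{\rho-\rho'}_1\le2\delta$. By \Cref{lem:lipschitz},
\[\err(U,\rho)\le\err(U,\rho')+2\delta\le5\delta=\varepsilon,\]
and likewise for $U^\dagger$.
\end{proof}

\subsection{The Deficit Is Necessary}

No choice of rule, random or designed, can improve on the logarithmic dependence on $V$.

\begin{theorem}
\label{thm:converse}
Let $U$ be any rule whose transition matrix has an entry $\theta\in(0,1)$. Suppose $0\le\Delta\le\log N-1$, and
\[V\ge\frac{3\,(5q\,2^\Delta)^{2k}}{\theta(1-\theta)}.\]
Consider $V$ gates acting on separate cells, with their output wires observed. Then some pure input state with deficit $\Delta$ has $\norm{Q_\rho-P_\rho}_\mathrm{TV}\ge\frac12$.
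\end{theorem}

\begin{proof}
Let $\theta=p(s_0,s')$, and define the Hermitian operator
\[X:=U^\dagger\Pi_{s'}U-\sum_sp(s,s')\,\Pi_s.\]
For a single gate, its expectation in a state $\rho$ is $Q_\rho(s')-P_\rho(s')$. Expanding the square gives $\norm{X\Pi_{s_0}}_2^2=d_{s_0}\theta(1-\theta)$, so $\norm X\ge\sqrt{\theta(1-\theta)}$.

Split each $\mathcal H_\tau$ into orthogonal pieces of dimension at most $\lfloor N2^{-\Delta-1}\rfloor$. This number is at least $N2^{-\Delta-2}$, so at most $J:=5q\,2^\Delta$ pieces are needed. Their tensor products split $\mathcal H$ into at most $J^k$ subspaces. Between some two of these, possibly equal, $X$ has a submatrix of norm at least
\[\xi:=J^{-k}\sqrt{\theta(1-\theta)}.\]
On each track, take the span of the one or two pieces involved. The compression of $X$ to the tensor product of these spans is Hermitian, with norm at least $\xi$. Hence, this product contains a unit vector $\phi$ with $|\langle\phi,X\phi\rangle|\ge\xi$. Each subcell of $\phi$ has rank at most $N2^{-\Delta}$, so $\phi^{\otimes V}$ has deficit $\Delta$.

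For this input, the number of gates with output $s'$ is binomial under both $Q_\rho$ and $P_\rho$, with success probabilities at least $\xi$ apart. Compare its frequency with their midpoint. Hoeffding's inequality gives
\[\norm{Q_\rho-P_\rho}_\mathrm{TV}\ge1-2e^{-V\xi^2/2}\ge1-2e^{-3/2}>\tfrac12.\qedhere\]
\end{proof}

\section{Applications}
\label{sec:applications}

Throughout this section, let $V,\varepsilon,\Delta$ be as in \Cref{thm:main}, with $\varepsilon\le\frac12$ and $\Delta\le\log N$. Fix one rule $U$ for which its conclusion holds. From here on, all probabilities come from Born's rule.

\subsection{Causes Precede Effects}

An \textbf{intervention} sets a wire to a macrostate $a$, by removing its subcell and substituting a fresh one in any pure state of $\mathcal H_a$. In the SPCA, this corresponds to Pearl's operation of overwriting a variable and detaching it from its parents.

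\begin{corollary}
\label{cor:causal}
Run the quantum automaton with rule $U$, on any geometry, from any initial state with deficit $\Delta$. In any window of at most $V$ events, perform any fixed set of interventions and observe any set of wires. The outcome's distribution is within $\varepsilon$, in total variation, of that of the SPCA with matrix $p$ under the same interventions. At negative times, the same holds with $p_\mathrm{dual}$.
\end{corollary}

\begin{proof}
By \Cref{sec:automata}, the window is a circuit whose input state has deficit $\Delta$. An intervention on an internal wire cuts its line in two, creating a new input subcell of entropy zero. On an input wire, it replaces one input subcell by a pure one. On an output wire, it affects no gate. In each case we still have a circuit with the same gates and an input of deficit $\Delta$. Its classical prediction $P_\rho$ is that of the intervened SPCA, so \Cref{thm:main} applies.
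\end{proof}

Thus, up to $\varepsilon$, the macroscopic process is local, homogeneous, and Markov relative to a causal graph directed away from the initial time. This is not a statement about equilibrium. The matrix $p$ may conserve quantities, relax slowly, or carry out computations. If $q,k$ are fixed and the initial subcell entropies are at most $(1-\alpha)\log N$, for a constant $0<\alpha\le1$, then $V/\varepsilon$ can be as large as $N^{\alpha/10-o(1)}$. This is exponential in the number of qubits per subcell.

\subsection{The Resource and Memory Laws}

The Resource and Memory Laws \cite{ebtekar} are linear inequalities among Shannon entropies of macroscopic variables, and divergences $\kl\mu\pi:=\sum_y\mu(y)\log\frac{\mu(y)}{\pi(y)}$. Here, $\pi(y)$ is the product of the dimensions of the macrostates in $y$. Let $h_2$ be the binary entropy function, and set
\[\zeta:=2kV\varepsilon\log q+h_2(\varepsilon).\]

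\begin{corollary}
\label{cor:laws}
In the setting of \Cref{cor:causal}, the Shannon entropy of any set of observed wires is within $\zeta$ of its SPCA value, and its divergence relative to $\pi$ is within $2\zeta$. Hence, within the window, the Resource and Memory Laws hold up to $2\zeta$ per entropy or divergence term.

In particular, suppose $\mathcal X$ is finite, and let $\mu_t$ be the Born distribution of the global macrostate at time $t$, with no other observations made. Then,
\begin{equation}
\label{eq:second}
\kl{\mu_u}\pi\le\kl{\mu_t}\pi+4\zeta
\end{equation}
whenever $|u|\,|\mathcal X|\le V$ and $t$ lies between $0$ and $u$, inclusive.
\end{corollary}

\begin{proof}
There are at most $q^{2kV}$ outcomes. For two distributions on $M$ points at total variation distance $T$, the entropies differ by at most $T\log M+h_2(T)$ \cite{audenaert}. This gives the first bound. By \Cref{eq:dims}, $\log\pi(y)$ ranges over an interval of length at most $2kV\log q$. Its two expectations therefore differ by at most $\zeta$, which gives the second bound.

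For the SPCA, the divergence of the global macrostate is non-increasing away from time $0$, by the data processing inequality and the stationarity of $\pi$. Applying the second bound at times $t$ and $u$ yields \Cref{eq:second}.
\end{proof}

Taking $\varepsilon=V^{-2}$ makes $\zeta$ small for large $V$, at the cost of a constant factor in $\Delta$.

\subsection{Loschmidt's Paradox}

Where have the badly behaved states gone? They still exist, since the dynamics are reversible. To locate them, consider \emph{any} trajectory of a finite automaton with rule $U$, and any moment at which its state has deficit $\Delta$. Because \Cref{thm:main} covers states that depend on $U$, we may call that moment time $0$. By \Cref{eq:second}, it minimizes the macroscopic entropy $-\kl{\mu_t}\pi$, up to $4\zeta$, over the surrounding $V/|\mathcal X|$ steps in both directions.

Consequently, once the macroscopic entropy has risen by more than $4\zeta$ within that many steps, some subcell must have R\'enyi entropy above $\log N-\Delta$. The time reversal of \Cref{sec:automata} only permutes the subcell entropies. So Loschmidt's reversed state violates our Past Hypothesis, even though its macroscopic entropy may be far below the maximum.

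\subsection{The Choice of Entropy}

Two natural variations on \Cref{thm:main} are false. Suppose that $p$ has an entry $\theta=p(s,s')\in(0,1)$.

First, the R\'enyi entropy cannot be replaced by the von Neumann entropy. Assume $V\ge3(5q)^{2k}/(\theta(1-\theta))$, and take the state that \Cref{thm:converse} provides for deficit $0$. Mix it equally with a pure product state. Every subcell of the mixture has von Neumann entropy at most $1+\frac12\log N$. However, $Q_\rho-P_\rho$ is linear in $\rho$, so the error is at least $\frac14-\frac\varepsilon2$.

Second, the theorem fails for classical rules. Replace $U$ by a permutation matrix with the same $p$, and give each of $V$ separate gates a basis state in $\mathcal H_s$. This input has zero entropy, and only one history. Its error is at least $1-(\max_{s''}p(s,s''))^V$. So although a causal arrow can emerge classically \cite{ebtekar}, its emergence from an entropy bound alone is a quantum effect in these models.

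\section{Conclusions}
\label{sec:conclusions}

For typical quantum partitioned automata with large cells, a bound on local entropy is a complete Past Hypothesis over a finite horizon. It implies approximate decoherence, homogeneous Markovian transition probabilities, the causal response to interventions, and the Resource and Memory Laws. It needs no distribution over initial states, and admits no exceptional ones. The required deficit grows logarithmically with the spacetime volume, and no rule with a non-deterministic transition matrix can do with less than a logarithm.

Several questions remain. \Cref{thm:main,thm:converse} differ by a constant factor and a $\log\log N$ term, and we have not tried to close this gap. The converse concerns joint distributions over a large region, so it leaves open whether \emph{local} statistics stay Markovian forever at fixed $N$. It would also be valuable to treat macrostates of very different sizes, and macroscopic variables that retain quantum coherence. The most important extension would replace our scrambling rules by local Hamiltonians in continuous time.

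\appendix

\section{Proof of Lemma \ref{lem:moment}}
\label{sec:appendix}

Before giving the details, we describe the strategy. The trace is a network built from copies of $U$ and of $\overline U$. Averaging produces a sum over ways to match the former with the latter. Matching each gate with its own mirror image reproduces the classical weights $W$. We show that every other matching is determined by a list of local defects, each of which costs a factor of $\sqrt{qr/N}$. The sum over histories is handled by the Cauchy--Schwarz inequality, which is why their number never enters the bound.

Set $n:=mV$ and $\eta:=qr/N$. The hypotheses say that
\begin{equation}
\label{eq:hyp}
q\eta\le1\qquad\text{and}\qquad16n^4\eta=\gamma^2\le1.
\end{equation}
Since $qr\ge1$, they also give $N^k\ge1/\eta\ge4n^2$.

\begin{proof}
\emph{Step 1: legs and matchings.} Expand the expectation as
\begin{equation}
\label{eq:expand}
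\sum_{\mathbf c,\mathbf c'}f(\mathbf c)\,\overline{g(\mathbf c')}\;T(\mathbf c,\mathbf c'),\qquad T(\mathbf c,\mathbf c'):=\expect\Tr\prod_{i=1}^m\left(\Pi_{\mathcal E}K_{c_i'}^\dagger K_{c_i}\right).
\end{equation}
Here, $\mathbf c=(c_1,\ldots,c_m)$ and $\mathbf c'$ are tuples of histories, $f(\mathbf c):=\prod_if_i(c_i)$, and $g(\mathbf c'):=\prod_ig_i(c_i')$. Similarly, let $W(\mathbf c):=\prod_iW(c_i)$.

Each trace is a network of $2n$ tensors. The $n$ \textbf{ket} tensors are blocks of $U$, and the $n$ \textbf{bra} tensors are conjugated blocks. They form $m$ ket copies and $m$ bra copies of the circuit. Each tensor has an \textbf{in-leg} and an \textbf{out-leg}, for a total of $4n$ legs. A leg carries $k$ subcell indices, and the histories give it a \textbf{label} $s\in\mathcal S$. For a leg $x$ with label $s$, write $d(x):=d_s$. The \textbf{mirror} of a leg in the $i$'th ket copy is the same leg in the $i$'th bra copy.

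We describe the network by perfect matchings of the legs. Let $G$ pair the two legs of each tensor. For each track $\tau$, let $L_\tau$ pair the legs whose $\tau$-indices are contracted. Its edges are of three kinds:
\begin{itemize}
\item An \emph{internal} edge joins an out-leg to the next in-leg on its line, within one copy.
\item An \emph{output} edge joins the last ket out-leg of a line to its mirror.
\item An \emph{input} edge joins the first in-leg of a line $\lambda$ in ket copy $i$ to the same leg in bra copy $i+1$ (mod $m$), through the projector onto $\mathcal E_\lambda$.
\end{itemize}

The trace vanishes if the $\tau$-components of the labels differ at the two ends of some edge of $L_\tau$. For input edges, this is because $\mathcal E_\lambda=\bigoplus_a\mathcal E_{\lambda,a}$. The trace also vanishes if $W(\mathbf c)W(\mathbf c')=0$. We discard all such pairs $(\mathbf c,\mathbf c')$.

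The union of two perfect matchings $A,B$ is a disjoint collection of alternating loops; denote their number by $\loops(A,B)$. Viewing matchings as involutions, the permutation $AB$ has two cycles per loop. Therefore,
\[\dist(A,B):=2n-\loops(A,B)=\tfrac12|AB|\]
satisfies the triangle inequality. If track $\tau$ has $\ell_\tau$ lines, then each line forms one loop through all $2m$ copies, so
\begin{equation}
\label{eq:lines}
\dist(L_\tau,G)=2n-\ell_\tau.
\end{equation}

A \textbf{crossing} is a perfect matching that pairs ket legs with bra legs. For a crossing $A$, each loop of $G\cup A$ visits equally many ket and bra tensors. Define
\begin{equation}
\label{eq:kappa}
\kappa(A):=n-\loops(G,A)=\dist(G,A)-n\ge0.
\end{equation}
A loop with $u$ ket tensors contributes $u-1$ to $\kappa(A)$.

\medskip
\emph{Step 2: averaging.} The entries of the rule are
\[U_{x'x}=\sum_{z',z}Y_{x'z'}\,(U_0)_{z'z}\,(Z^\top)_{xz}.\]
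Thus, each ket leg with label $s$ carries one entry of a Haar unitary on $\mathcal H_s$: namely $Y_s$ for an out-leg, and $Z_s^\top$ for an in-leg. These two unitaries are independent in the general ensemble, and equal in the symmetric ensemble. Bra legs carry conjugated entries. In every case, the row index is \emph{outer}, meaning that it is contracted along the $L_\tau$. The column index is \emph{inner}, meaning that it is contracted with a block of $U_0$ or $\overline{U_0}$.

Applying \Cref{eq:weingarten} to each independent Haar unitary gives
\begin{equation}
\label{eq:average}
T(\mathbf c,\mathbf c')=\sum_{A,B}\Wg(A,B)\,\mathrm{Outer}(A)\,\mathrm{Inner}(B).
\end{equation}
The sum is over crossings $A,B$ that only pair legs carrying the same unitary; in particular, they preserve labels. $\mathrm{Outer}(A)$ is the sum over outer indices identified by $A$, and $\mathrm{Inner}(B)$ is the sum over inner indices identified by $B$. The coefficient $\Wg(A,B)$ is a product of Weingarten functions, one per unitary, at permutations whose lengths add up to $\dist(A,B)$.

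Apply \Cref{lem:wg} with $M=2n$. The numbers $u$ of ket legs carrying each unitary add up to $2n$, so $\prod(1-\frac u{3n})\ge\frac13$. Also, the ket legs and the bra legs have the same multiset of labels. Hence,
\begin{equation}
\label{eq:wgbound}
|\Wg(A,B)|\le3\left(\frac{4n^2}{N^k}\right)^{\dist(A,B)}\prod_{\text{all legs }x}d(x)^{-1/2}.
\end{equation}

\medskip
\emph{Step 3: inner indices.} $\mathrm{Inner}(B)$ has one factor per loop of $G\cup B$. A loop with $2u$ tensors contributes the trace of a product of $2u$ nonzero blocks of $U_0$, possibly conjugated or transposed. Bound two of them in Hilbert--Schmidt norm, and the others in operator norm. By \Cref{eq:blocks}, each nonzero block $X$ has $\norm X\le1\le\sqrt{q/N^k}\,\norm X_2$. Since $\norm{(U_0)_{s's}}_2^2=d_s\,p(s,s')$, we obtain
\begin{equation}
\label{eq:inner}
|\mathrm{Inner}(B)|\le\left(\frac q{N^k}\right)^{\kappa(B)}\sqrt{W(\mathbf c)W(\mathbf c')}\prod_{\text{in-legs }x}d(x)^{1/2}.
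\end{equation}

The triangle inequality gives $\kappa(B)\ge\kappa(A)-\dist(A,B)$. Moreover, $q/N^k\le(\eta N^k)^{-1}\le1$. Summing over all crossings $B$, and using \Cref{eq:stirling,eq:hyp},
\begin{equation}
\label{eq:sumB}
\sum_B\left(\frac{4n^2}{N^k}\right)^{\dist(A,B)}\left(\frac q{N^k}\right)^{\kappa(B)}
\le(\eta N^k)^{-\kappa(A)}\sum_B(4n^2\eta)^{\dist(A,B)}
\le e^{1/2}\,(\eta N^k)^{-\kappa(A)}.
\end{equation}

\medskip
\emph{Step 4: outer indices.} $\mathrm{Outer}(A)$ has one factor per track $\tau$ and loop of $L_\tau\cup A$. The labels along such a loop share their $\tau$-component $a$. Call the loop \textbf{anchored} if it contains an input edge, and \textbf{free} otherwise. A free loop contributes $d_a$. An anchored loop contributes the trace of a product of orthogonal projectors of rank at most $r$, which has modulus at most $r$.

Every free loop contains a positive, even number of out-legs. Indeed, suppose it has $i$ internal edges and $o$ output edges, so that it has $i+2o$ out-legs. It switches between the ket and bra sides on each of its $i+o$ edges from $A$, and on each output edge. The number of switches is $i+2o$, and this must be even.

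Let $h_\tau(A)$ be the number of anchored loops, and let $n-\nu_\tau(A)$ be the number of free loops. There are $2n$ out-legs, so $\nu_\tau\ge0$. Both numbers depend only on $A$ and the circuit.

After multiplying \Cref{eq:wgbound,eq:inner}, a factor $d(x)^{-1/2}$ remains for each out-leg $x$. Factor it over the tracks, and assign each part to the loop through $x$ on that track. A free loop with $u\ge2$ out-legs then has weight $d_a^{1-u/2}\le N^{1-u/2}$. An anchored loop with $u$ out-legs has weight at most $rN^{-u/2}$. Therefore,
\begin{equation}
\label{eq:outer}
|\mathrm{Outer}(A)|\prod_{\text{out-legs }x}d(x)^{-1/2}\le\prod_\tau r^{h_\tau}N^{-\nu_\tau}.
\end{equation}

We also need to limit the number of anchored loops. By definition, $\dist(L_\tau,A)=n+\nu_\tau-h_\tau$. Substituting this and \Cref{eq:lines,eq:kappa} into $\dist(L_\tau,G)\le\dist(L_\tau,A)+\dist(A,G)$ gives
\begin{equation}
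\label{eq:genus}
h_\tau\le\ell_\tau+\nu_\tau+\kappa(A).
\end{equation}

\medskip
\emph{Step 5: summing over histories.} Combining \Cref{eq:average,eq:wgbound,eq:inner,eq:sumB,eq:outer}, and using $3e^{1/2}<5$,
\begin{equation}
\label{eq:term}
|T(\mathbf c,\mathbf c')|\le5\sqrt{W(\mathbf c)W(\mathbf c')}\sum_A(\eta N^k)^{-\kappa(A)}\prod_\tau r^{h_\tau}N^{-\nu_\tau},
\end{equation}
where we may let $A$ range over all crossings that preserve labels.

Now fix a crossing $A$, and consider the pairs $(\mathbf c,\mathbf c')$ whose labels it preserves. Every wire touches a leg, so within this set, each of $\mathbf c,\mathbf c'$ determines the other. Furthermore, the macrostates on all input wires are determined by choosing one macrostate per anchored loop. They therefore admit at most $\prod_\tau q^{h_\tau}$ joint values. For each such value, normalization gives $\sum_{\mathbf c}|f(\mathbf c)|^2W(\mathbf c)\le1$, and likewise for $g$. By the Cauchy--Schwarz inequality, the sum over this set of pairs satisfies
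\begin{equation}
\label{eq:cs}
\sum_{(\mathbf c,\mathbf c')}|f(\mathbf c)|\sqrt{W(\mathbf c)}\;|g(\mathbf c')|\sqrt{W(\mathbf c')}\le\prod_\tau q^{h_\tau}.
\end{equation}

Call $A$ \textbf{relevant} if the left-hand side is nonzero, and fix one track $\tau_0$. By \Cref{eq:genus}, together with $qr=\eta N\ge1$, $\eta\le1$ and $k\ge2$,
\[(\eta N^k)^{-\kappa}\prod_\tau(qr)^{h_\tau}N^{-\nu_\tau}\le(qr)^\ell\,\eta^{(k-1)\kappa+\sum_\tau\nu_\tau}\le(qr)^\ell\,\eta^{\kappa+\nu_{\tau_0}}.\]
So by \Cref{eq:term,eq:cs}, the modulus of the sum in \Cref{eq:expand} is at most
\begin{equation}
\label{eq:reduced}
5\,(qr)^\ell\sum_{A\text{ relevant}}\eta^{\kappa(A)+\nu_{\tau_0}(A)}.
\end{equation}

\medskip
\emph{Step 6: counting crossings.} Write $L:=L_{\tau_0}$ and $\nu:=\nu_{\tau_0}$. Call a free loop of $L\cup A$ \textbf{tight} if it has exactly two out-legs. Its edges from $L$ are then either one output edge, or two internal edges on opposite sides. In both cases, it contains exactly one ket out-leg. Call a ket leg a \textbf{defect} if it is
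\begin{itemize}
\item an out-leg that does not lie on a tight loop, or
\item the in-leg of a tensor whose loop in $G\cup A$ contains more than one ket tensor.
\end{itemize}

Let $\beta(A)$ be the number of defects. Free loops that are not tight have at least four out-legs. So if there are $t$ tight loops, then $2t+4(n-\nu-t)\le2n$, or $n-t\le2\nu$. This bounds the defects of the first kind. Since $u\le2(u-1)$ for $u\ge2$, there are at most $2\kappa$ of the second kind. Thus,
\begin{equation}
\label{eq:defects}
\beta(A)\le2(\kappa+\nu).
\end{equation}

We claim that $A$ is determined by its defects and their partners. In each ket copy, traverse each line of track $\tau_0$ backward from its output. This visits every ket leg. At a leg $x$ that is not a defect, the partner $A(x)$ is forced:
\begin{itemize}
\item If $x$ is the line's last out-leg, then $A(x)=L(x)$, its mirror.
\item If $x$ is an in-leg, then $A(x)=G(A(G(x)))$, where $G(x)$ was just visited.
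\item If $x$ is any other out-leg, then $A(x)=L(A(L(x)))$, where $L(x)$ was just visited.
\end{itemize}
This proves the claim. Hence, at most $\binom{2n}\beta(2n)^\beta$ crossings have $\beta$ defects.

The same traversal shows that if ket copy $i$ has no defects, then all of its legs are paired with their mirrors. Since $A$ preserves labels, this forces $c_i=c_i'$. When $f_i$ and $g_i$ have disjoint supports, such an $A$ is not relevant. Therefore, every relevant crossing has $\beta(A)\ge j$.

Finally, recall that $\sqrt\eta=\gamma/(4n^2)$ and $\gamma\le1$. By \Cref{eq:defects},
\[\sum_{A\text{ relevant}}\eta^{\kappa+\nu}\le\sum_{\beta\ge j}\binom{2n}\beta(2n)^\beta\left(\frac\gamma{4n^2}\right)^\beta\le\gamma^j\left(1+\frac1{2n}\right)^{2n}\le e\,\gamma^j.\]
Substituting into \Cref{eq:reduced} completes the proof, since $5e<14$.
\end{proof}

\end{document}
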